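# The Memory Cost of Cached Update Calibration in Asynchronous Federated Learning with Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cached update calibration removes data heterogeneity from the leading term of the convergence rate of asynchronous federated learning. It has been proposed both to quantize the cache and to combine it with secure aggregation. We study whether these two goals can be met together. In our model, $N$ stateless clients each return one stochastic gradient of variance at most $\sigma^2$, and the server sees only the members and the sum of a uniformly random buffer of size $M$.

We prove a lower bound on the rounds needed to find an $\epsilon$-stationary point, for every randomized server with $BNd$ bits of memory, in large dimension $d$ and with heterogeneity $\sigma_g\ge\sigma^2/\epsilon$. We also give a method that caches linear hashes of the updates. In an explicit polynomial range of parameters, the two results give a sharp threshold. Linear speedup in $M$ is attainable, up to logarithms, with $B=\log_2(\sigma/\epsilon)+O(1)$, and any fixed fraction fewer bits costs a polynomial factor in rounds. In a second range, $Nd$ bits are no more useful than $\widetilde O(d)$ bits, up to logarithms. The results are information-theoretic, and our decoder is not computationally efficient.

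## 1. Introduction

In buffered asynchronous federated learning (Nguyen et al., 2022), the server changes the global model after collecting $M$ client updates. One purpose of the buffer is secure aggregation (Bonawitz et al., 2017), which reveals only the sum of these updates. With heterogeneous data, this sum depends strongly on which clients fill the buffer.

Wang et al. (2023) address this with CA²FL, which caches one update per client on the server and uses it as a control variate. The leading term of their bound corresponds to $O(L\Delta\sigma^2/(M\epsilon^4))$ rounds for one local step. It has linear speedup in $M$ and does not involve the heterogeneity. They describe the method as compatible with secure aggregation. They also propose MF-CA²FL, which stores a few bits per cached coordinate.

As written, both algorithms read individual updates. A server that sees only sums must cancel the contributions of all $M$ clients at once, and it cannot discard a client about which it has stored too little. It is therefore unclear whether a small cache remains useful. The answer has to cover more than scalar quantization, since a server could cluster clients, sketch across coordinates, or re-encode its memory in every round.

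In this work, we bound what any such scheme can achieve. Our contributions, for the model of Section 2, are as follows.

- We prove a trade-off between rounds and server memory for arbitrary randomized servers, in large dimension and under large heterogeneity. It holds without delays, and for local losses that differ only by linear terms.
- We give a hashed cache with $\log_2(\sigma/\epsilon)+O(1)$ bits per client and coordinate, a number independent of the heterogeneity. In the range of Corollary 4.2, the leading constant is optimal for linear speedup.
- We show that a server with $\widetilde O(d)$ bits is optimal, up to logarithms, among all servers with $Nd$ bits in the range of Corollary 5.2.

## 2. Preliminaries

**Objective.** We minimize $f=\frac1N\sum_{i=1}^NF_i$ over $\mathbb R^d$. Each $F_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$. The local and global variances are bounded by $\sigma^2$ and $\sigma_g^2$. Each $\nabla F_i-\nabla f$ is $L_h$-Lipschitz, which is no restriction when $L_h=2L$. Appendix B states the assumptions formally. We write

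$$\Lambda=L\Delta/\epsilon^2,\qquad \kappa=\sigma/\epsilon .$$

**Securely aggregated buffers.** In round $t$ the server broadcasts $x_t$. A uniformly random $M$-subset $\mathcal S_t\subset[N]$ is then drawn, independently of the past. The server receives $\mathcal S_t$ and

$$Y_t=\sum_{i\in\mathcal S_t}g_i(x_{t-\tau_t^i}),\qquad 0\le\tau_t^i\le\tau_{\max},\tag{2.1}$$

where the $g_i$ are fresh stochastic gradients. Clients keep no state.

**Server memory.** Between rounds the server keeps $BNd$ bits. Its broadcasts and output are arbitrary functions of this state, the round number and a free random seed. Its next state is an arbitrary function of these and of $(\mathcal S_t,Y_t)$. The server *solves* an instance if its output satisfies $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$.

By *linear speedup* we mean $\widetilde O(\Lambda\kappa^2/M)$ rounds. In high dimension this cannot be improved even with unlimited memory (Arjevani et al., 2023). The notation $\widetilde O$ hides powers of $\log(N+d+\Lambda+\kappa+\sigma_g/\epsilon+\tau_{\max})$.

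**Theorem 2.1** (*Informal*; see Theorem B.4). *Fix $\delta\in(0,\frac12]$ and let $q=2^{B/(1-\delta)}$. Suppose that $\sqrt M\ll\kappa\le N$, that $\sigma_g\ge\sigma^2/\epsilon$, and that $\Lambda$ and $d$ are large. Suppose also that $\max\{1,qM/\kappa^2\}^2\ln^7N\ll\min\{M,N/M\}$. Then, even for $L_h=\tau_{\max}=0$, every server with $BNd$ bits needs*

$$\Omega\left(\frac{\Lambda}{\ln^8N}\min\left\{N,\ \frac{\kappa^2}{q},\ \frac{\kappa^4}{Mq^2}\right\}\right)\ \text{rounds.}$$

*Remark* 2.2. The middle term is the linear-speedup rate with $M$ replaced by roughly $2^B$. The last term exceeds the linear-speedup rate until $2^B$ reaches roughly $\kappa$.

*Remark* 2.3. The obstruction comes from seeing only sums. When $L_h=0$, the offsets $\nabla F_i-\nabla f$ are constant. A server with individual access could learn and store the offsets of an inverse-polylogarithmic fraction of the clients, and ignore the others. Stateful clients could subtract their own offsets before aggregation. In particular, Theorem 2.1 does not apply to MF-CA²FL with individual access.

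## 3. Proposed Method: Hashed Update Calibration

For any table $h^1,\dots,h^N$ with mean $\bar h$, the CA²FL direction is

$$v_t=\bar h+\frac1M\Big(Y_t-\sum_{i\in\mathcal S_t}h^i\Big).\tag{3.1}$$

It uses the table only through sums. Moreover, a prediction $c$ of $v_t$ locates the required sum approximately. It is therefore enough to store what resolves the remaining uncertainty.

**Cached variables.** We round the table to $h^i=\gamma n^i$, with $n^i\in\mathbb Z^d$ and $\gamma=\sigma/\sqrt d$. The server stores $\bar h$ and the values $\mathsf H(n^i)$ of a linear hash $\mathsf H:\mathbb Z^d\to\mathbb Z_P$. The hash is injective on the integer points of every ball of radius $144\kappa\sqrt d$.

**Global calibration.** Let $\rho=144\sigma^2/(M\epsilon)$. The server looks for $n\in\mathbb Z^d$ such that

$$\mathsf H(n)=\sum_{i\in\mathcal S_t}\mathsf H(n^i),\qquad \big\|\bar h+(Y_t-\gamma n)/M-c\big\|\le\rho.\tag{3.2}$$

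There is at most one solution. If it exists, the server sets $\tilde v_t=\bar h+(Y_t-\gamma n)/M$. Otherwise it sets $\tilde v_t=c$.

**Algorithm 1** Hashed Update Calibration, started at $x=0$

1. Start broadcasting $x$, and discard $\tau_{\max}$ buffers.
2. In the first iteration, or if $L_h\|x-\tilde x\|>\sigma$, set $\tilde x=x$ and rebuild the cache by least squares, one block of coordinates at a time. In this case, set $c$ to the mean of the unrounded table.
3. Decode $\tilde v_t$ for $\widetilde O(\kappa^2/M)$ rounds, and combine the results into $v$ by median of means.
4. If $\|v\|\le3\epsilon/4$, output $x$. Otherwise set $c\leftarrow v$ and $x\leftarrow x-\frac{\epsilon}{4L}\frac v{\|v\|}$, and return to Step 1.

**Discussion.** An ordinary quantizer keeps the leading digits of an update, so its error grows with $\sigma_g$. The hash keeps, in effect, the digits between the scales $\sigma$ and $\sigma^2/\epsilon$. Finer digits are dominated by gradient noise, and coarser digits can be recovered from $Y_t$.

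## 4. Convergence Analysis

**Theorem 4.1.** *Under Assumptions B.1–B.3, let $M<N$, $\Lambda\ge1$ and $\kappa\ge\sqrt M$. Algorithm 1 uses $Nd(\log_2\kappa+O(1))+\widetilde O(d+N^2)$ bits and solves every instance in*

$$\widetilde O\left(\Lambda\Big(\frac{\kappa^2}M+\tau_{\max}\Big)+N+\frac{NL_h\Delta}{\sigma\epsilon}\right)\ \text{rounds.}$$

Both corollaries below use the following *polynomial regime*. We let $N\to\infty$ with $\tau_{\max}=0$ and $M=\Theta(N^\alpha)$ for a fixed $\alpha\in(0,1)$. The quantities $\Lambda\ge N$, $d\ge\Lambda^2$ and $\sigma_g/\epsilon\ge\kappa^2$ are polynomially bounded in $N$.

**Corollary 4.2** (Sharp memory threshold). *In the polynomial regime, let $\kappa=\Theta(N^\vartheta)$, where $\alpha/2<\vartheta\le\alpha$ and $3\alpha\le1+2\vartheta$. Assume that $L_h=0$ or $3\vartheta\ge1+\alpha$. Then:*

1. *Linear speedup is attainable with $B=\log_2\kappa+O(1)$.*
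2. *For each fixed $\eta\in(0,1)$, every server with $B\le(1-\eta)\log_2\kappa$ needs $N^{\Omega(1)}\Lambda\kappa^2/M$ rounds.*

*Remark* 4.3. For arbitrary smooth clients, the corollary includes $M=\sigma/\epsilon=N^\alpha$ with $\frac12\le\alpha<1$. For clients with a common Hessian, it includes all $\alpha\le\frac12$ and $\alpha/2<\vartheta\le\alpha$.

## 5. Calibration Without a Cache

A server can also cancel heterogeneity by weighting successive buffers so that all clients receive almost equal total weight. The weights depend only on the index sets, so no individual update is stored.

**Theorem 5.1.** *Under Assumptions B.1–B.3, with $M<N$ and $\Lambda\ge1$, there is a server with $\widetilde O(d+N^2)$ bits that solves every instance in $\widetilde O(\Lambda(N+\kappa^2/M+\tau_{\max}))$ rounds.*

**Corollary 5.2.** *In the polynomial regime, let $\sqrt N\le\kappa\le\sqrt{NM}$. The optimal number of rounds with $Nd$ bits is $\widetilde\Theta(N\Lambda)$, and this is already attained with $\widetilde O(d)$ bits.*

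For example, take $\kappa=\sqrt N$ and $M\le\sqrt N$. A one-bit cache then gives at most a logarithmic improvement over no cache. A cache with $\frac12\log_2N+O(1)$ bits per entry improves the rate by a factor $\widetilde\Omega(M)$.

## 6. Conclusions

For stateless clients under secure aggregation, the number of cached bits limits the benefit of a large buffer. In the range of Corollary 4.2, we determined the memory needed for linear speedup, including its leading constant.

Several questions remain open. We do not determine the threshold when $\sigma/\epsilon\gg M$, or the exact rate at every memory size below it. Our lower bound does not cover multiple local steps or buffers chosen by the server. An efficient decoder would also be needed to use Algorithm 1 in practice.

## References

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

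Artstein, S., Ball, K., Barthe, F., and Naor, A. Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.*, 2004.

Bonawitz, K., et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

Croot, E. and Sisask, O. A probabilistic technique for finding almost-periods of convolutions. *Geom. Funct. Anal.*, 2010.

Davies, P., Gurunathan, V., Moshrefi, N., Ashkboos, S., and Alistarh, D. New bounds for distributed mean estimation and variance reduction. *ICLR*, 2021.

Defazio, A., Bach, F., and Lacoste-Julien, S. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

Gower, R., Richtárik, P., and Bach, F. Stochastic quasi-gradient methods: Variance reduction via Jacobian sketching. arXiv:1805.02632, 2018.

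Howlader, S. M. R. K., Chen, X., Xie, Y., and Liu, L. FedAdaVR: Adaptive variance reduction for robust federated learning under limited client participation. arXiv:2601.22204, 2026.

Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

Jhunjhunwala, D., Sharma, P., Nagarkatti, A., and Joshi, G. FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*, 2022.

Kaimanovich, V. and Vershik, A. Random walks on discrete groups: Boundary and entropy. *Ann. Probab.*, 1983.

Körner, J. and Marton, K. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 1979.

Krithivasan, D. and Pradhan, S. Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function. *IEEE Trans. Inf. Theory*, 2009.

Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

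Menart, M., Nikolov, A., and Shamir, O. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

Nguyen, J., et al. Federated learning with buffered asynchronous aggregation. *AISTATS*, 2022.

Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

So, J., Ali, R., Güler, B., Jiao, J., and Avestimehr, A. S. Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning. *AAAI*, 2023.

Stam, A. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inf. Control*, 1959.

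Strohmer, T. and Vershynin, R. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Wang, Y., Cao, Y., Wu, J., Chen, R., and Chen, J. Tackling the data heterogeneity in asynchronous federated learning with cached update calibration. *ICML Workshop on Federated Learning and Analytics in Practice*, 2023.

## A. Related Work

**Server-side caches.** CA²FL and FedVARP (Jhunjhunwala et al., 2022) adapt SAGA (Defazio et al., 2014). Memory has been reduced by clustering, in the FedVARP paper, and by quantization (Wang et al., 2023; Howlader et al., 2026). These works analyze particular encodings. We know of no earlier lower bound on the memory needed for linear speedup from buffer sums.

Our upper bounds combine known ideas. Individual updates can be recovered from repeated sums (So et al., 2023), and gradient tables can be learned from sketches (Gower et al., 2018). Algorithm 1 performs such a recovery, so it does not provide privacy across rounds. Linear coding of summands is due to Körner and Marton (1979), with a lattice version by Krithivasan and Pradhan (2009). Davies et al. (2021) decode lattice residues near a prediction for mean estimation. The weights in Theorem 5.1 come from randomized Kaczmarz steps (Strohmer and Vershynin, 2009).

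**Lower bounds.** Marsden et al. (2022) and Menart et al. (2026) prove memory bounds in terms of the dimension of a single convex problem. Our bound concerns the memory spent on clients. Our construction follows the chain method of Carmon et al. (2020) and uses the rare gradient reports of Arjevani et al. (2023). Peng et al. (2026) also use a stagewise information argument, for finite sums with unlimited memory.

The main new step is Lemma E.1. Its ingredients are score projection (Stam, 1959; Artstein et al., 2004) and conditioning on a random number of observations (Montanari, 2008; Raghavendra and Tan, 2012). It also uses the principle that one more summand changes a long sum very little (Kaimanovich and Vershik, 1983; Croot and Sisask, 2010). Here the summands are dependent, because we condition on the server's memory.

## B. Assumptions and Formal Lower Bound

**Assumption B.1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz, each $\nabla F_i-\nabla f$ is $L_h$-Lipschitz with $L_h\le2L$, and $f(0)-\inf f\le\Delta$.

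**Assumption B.2** (Bounded variance). Given the query points, the reports are independent and unbiased, with $\mathbb E\|g_i(x)-\nabla F_i(x)\|^2\le\sigma^2$. For all $x$, $\frac1N\sum_i\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

**Assumption B.3** (Participation). Buffers and observations follow (2.1).

**Theorem B.4.** *For every $\delta\in(0,\frac12]$ there is a constant $C_\delta$ with the following property. Let $N\ge3$, $B\ge0$, $q=2^{B/(1-\delta)}$ and $k=\max\{1,qM/\kappa^2\}^2$. Suppose that*

$$\begin{gathered}C_\delta\sqrt M\le\kappa\le N,\qquad \sigma_g\ge\sigma^2/\epsilon,\qquad C_\delta k\ln^7N\le\min\{M,N/M\},\\ \Lambda\ge C_\delta\ln N,\qquad d\ge C_\delta(N+\Lambda)\ln^2(N\Lambda).\end{gathered}\tag{B.1}$$

*Suppose a server with $BNd$ bits solves, in $T$ rounds, every $d$-dimensional instance satisfying Assumptions B.1–B.3 with $L_h=\tau_{\max}=0$. Then*

$$T\ge\frac{\Lambda}{C_\delta\ln^8N}\min\left\{N,\frac{\kappa^2}q,\frac{\kappa^4}{Mq^2}\right\}.$$

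*Proof of Corollary 4.2.* In Theorem 4.1, the extra memory is $o(Nd)$, and $N\le\Lambda$. The last term of the round bound equals $(L_h/L)N\Lambda/\kappa$, which is $O(\Lambda\kappa^2/M)$ under either hypothesis. This proves part 1.

For part 2, take $\delta=\eta/2$ and increase $B$ until $q=\kappa^{1-\eta/2}$. Then $k=\max\{1,M^2\kappa^{-2-\eta}\}$ is polynomially smaller than both $M$ and $N/M$, so (B.1) holds for large $N$. Up to logarithms, the lower bound exceeds $\Lambda\kappa^2/M$ by the factor

$$\min\{NM/\kappa^2,\ M/q,\ \kappa^2/q^2\}=\Omega(\min\{N^{1-\alpha},\kappa^{\eta/2}\}).\qquad\square$$

*Proof of Corollary 5.2.* Combine Theorem 5.1 with Theorem B.4 for $B=1$ and $\delta=\frac12$. Here $q=4$, and $k=1$ for large $N$. □

## C. Analysis of the Lower Bound

The hard instance forces the server to learn a sequence of random vectors, called keys. Each key is visible only on top of a sum of fixed client offsets. A hidden lock records each success and exposes the next key.

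*Proof of Theorem B.4.*

**Parameters.** In this appendix, $c$ and $C$ depend only on $\delta$. We choose large integers $C_1,\dots,C_4$ in order, and then $C_\delta$. Condition (B.1) makes $N$ as large as needed. Set

$$\begin{gathered}\ell=\lceil\ln N\rceil,\quad r=e^{-24/\delta},\quad \beta=B\ln2+1,\quad p=C_1/\kappa^2,\quad \bar q=\min\{q,1/(Mp)\},\\ \mathcal M=\{2^{-i}:i\in\mathbb Z,\ 1\le2^i\le\bar q\},\quad k_0=\lceil C_2(q/\bar q)^2\rceil,\quad k_1=C_3\ell^3k_0,\\ b'=\Big\lfloor\frac{M}{C_4\ell^7k_0}\Big\rfloor,\qquad b=\Big\lfloor\min\Big\{\frac N\ell,\frac{\delta b'}{32Mp\bar q}\Big\}\Big\rfloor .\end{gathered}$$

By (B.1), we have $N^{-2}\le p\le1/M$, $q\le N^2$, $|\mathcal M|\le4\ell$ and $k_0\le Ck$. We also have $\ell k_1\le M$, $4Mk_1\le N$ and $b'\ge32/\delta$. Consequently,

$$b\ge\frac c{\ell^7}\min\left\{N,\frac{\kappa^2}q,\frac{\kappa^4}{Mq^2}\right\}.\tag{C.1}$$

Let $n=\lfloor c\Lambda\rfloor$ for a small $c$. We prove $T\ge\delta nb/(64\ell)$, and may assume $T\le nb$. Put $D'=\lceil3\ln(100n(T+1))\rceil$ and $D=d-1-nD'$. By (B.1), $D\ge N$ and $D\ge C\ell(1+nD')$.

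**The common loss.** Write $x=(s,z,y_1,\dots,y_n)\in\mathbb R\times\mathbb R^D\times(\mathbb R^{D'})^n$. Draw independent keys $u_j\sim\mathcal N(0,I_D/D)$ and locks $v_j$ uniform on $\{\pm D'^{-1/2}\}^{D'}$. Fix the following functions.

- $\chi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
- $H(s)=\int_{-\infty}^s(1-\chi(2t+\frac32))\,dt$. Thus $H'=0$ for $s\le-\frac14$, and $H'=1$ for $s\ge\frac14$.
- $U_a(y)=(1-\|y\|^2/a^2)_+^3$.
- $\psi(z)=\varphi(\|z\|)\hat z$, where $\hat z=z/\|z\|$ and $\hat0=0$. Here $\varphi$ is smooth, $0\le\varphi'\le1$, $\varphi(t)=t$ for $t\le3$, and $\varphi$ is constant for $t\ge4$.

Let $\pi_j=\chi(8\|y_j-v_j\|)$, with $\pi_0=1$ and $\pi_{n+1}=0$. Let $\theta_j=\pi_{j-1}\chi(4|s-j|)$. Define

$$\begin{aligned}f_0(x)={}&C_0\Big[2H(s-1)-s-2\sum_j\pi_j\big(H(s-j)-H(s-j-1)\big)\Big]\\&+\tfrac12\|z\|^2-\sum_j\theta_j\big(8+\langle u_j,\psi(z)\rangle\big)\\&+\sum_j\Big[\tfrac12(\|y_j\|-1)_+^2-U_{1/2}(y_j-v_j)-\big(\pi_{j+1}+\theta_j\chi(\|z-u_j\|/r)\big)U_4(y_j-v_j)\Big],\end{aligned}$$

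where $C_0=1+68\|\chi'\|_\infty$.

Assume for now that all $\|u_j\|\le2$. Then $f_0(0)\le0$ and $f_0\ge\frac12\|z\|^2-Cn$. The Hessian in the $y$ variables is block tridiagonal with bounded blocks, wherever it exists. At any point, only a bounded number of summands have a nonzero derivative involving $s$ or $z$. Hence $\nabla f_0$ is $L_0$-Lipschitz, with $L_0$ depending only on $\delta$.

**Stationary points.** We claim that

$$\|\nabla f_0(x)\|<r\quad\Longrightarrow\quad\pi_n=1.\tag{C.2}$$

The formula for $f_0$ is nonincreasing in each $\pi_j$ and in each $U_a(y_j-v_j)$. Therefore

$$\nabla_{y_j}f_0=(\|y_j\|-1)_+\hat y_j+\lambda_j(y_j-v_j),$$

where all contributions to $\lambda_j$ are nonnegative. The two vectors have nonnegative inner product, so each has norm less than $r$. In particular, $\|y_j-v_j\|\le3$.

At distances in $[\frac18,\frac14]$ we have $\|\nabla U_{1/2}\|>1$. These distances are thus excluded, and $\pi_j\in\{0,1\}$. At distances in $[\frac14,3]$ we have $\|\nabla U_4\|>1/60>r$. Hence

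$$\pi_j=0\quad\Longrightarrow\quad\pi_{j+1}+\theta_j\chi(\|z-u_j\|/r)<1.\tag{C.3}$$

Suppose $\pi_n=0$, and let $j$ be the first index with $\pi_j=0$. By (C.3), all later indicators vanish. The first line of $f_0$ then has $s$-derivative $C_0(2H'(s-j)-1)$, and the other lines contribute at most $C_0-1$ in absolute value. So $|s-j|<\frac14$, which gives $\theta_j=1$.

If $\|z\|>3$, then $\|\nabla_zf_0\|\ge\|z\|-\|u_j\|>1$. Otherwise $\nabla_zf_0=(1+\lambda)(z-u_j)$ with $\lambda\ge0$. Thus $\|z-u_j\|<r$, which contradicts (C.3). This proves (C.2).

**Clients and gradient noise.** Let $A=(a_1,\dots,a_N)$ have independent $\mathcal N(0,I_D)$ entries and mean $\bar a$. Obtain $a^\circ$ by clipping each coordinate of $\bar a$ to $[-1,1]$ and rounding to $N^{-3}\mathbb Z$. Then $a^\circ$ takes at most $(3N^3)^D$ values, and $\mathbb E\|\bar a-a^\circ\|^2\le2DN^{-6}$. Set

$$F_i(x)=f_0(x)+\frac{\langle a_i-a^\circ,z\rangle}{p\sqrt D}.$$

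Give each key an independent uniform scale $\mu_j\in\mathcal M$. At a given $x$, at most one $j$ has $|s-j|<\frac12$. For this $j$,

$$\nabla\big[-\theta_j\langle u_j,\psi(z)\rangle\big]=-\omega(x)u_j+\langle u_j,\hat z\rangle\,\xi(x).\tag{C.4}$$

Here $u_j$ is placed in the $z$ block, $\omega\in[0,1]$ and $\|\xi\|\le C$. Neither $\omega$ nor $\xi$ depends on the keys. A client reports $\nabla F_i(x)$ with three independent modifications:

1. The number $\omega$ in (C.4) is replaced by $(\mu_j/p)\,\mathrm{Bernoulli}(\omega p/\mu_j)$.
2. The number $\langle u_j,\hat z\rangle$ is replaced by a $\{\pm2\}$-valued variable with that mean.
3. Noise $\mathcal N(0,I_D/(pD))$ is added in the $z$ block.

The report is unbiased and has variance at most $C/p$. If some $\|u_j\|>2$, we clip the mean in item 2 so that the process is still defined.

With probability at least $0.98$, three conditions hold: all $\|u_j\|\le2$, the global variance is at most $2/p^2$, and $\|\nabla f-\nabla f_0\|<r/2$. Call such an instance *valid*.

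Let $\epsilon'=2\epsilon/r$, and replace $F_i(x)$ by $(L_0\epsilon'^2/L)F_i(Lx/(L_0\epsilon'))$. Gradients are multiplied by $\epsilon'$. By the choices of $n$ and $C_1$, and since $\sigma_g\ge\kappa^2\epsilon$, every valid instance now satisfies the assumptions with $L_h=0$. By (C.2), solving it requires $\pi_n=1$ at the output. We continue in the unscaled variables.

**Separating the stages.** Treat the output as query $T+1$, and let the server repeat it forever. Consider a modified experiment that starts in stage 1.

In stage $j$, answers are computed after replacing $\pi_l$, $U_{1/2}(y_l-v_l)$ and $U_4(y_l-v_l)$ by zero for all $l\ge j$. Stage $j$ ends when a query has $\|z-u_j\|<2r$. That query is passed, unanswered, to stage $j+1$. After stage $n$, the true oracle is used.

All queries up to and including the one that ends stage $j$ are independent of $v_j$. For fixed $y$, the event $\|y-v_j\|<\frac12$ implies $\langle\hat y,v_j\rangle>\sqrt3/2$. By Hoeffding's inequality, it has probability at most $e^{-3D'/8}$. So, with probability at least $0.99$, no such query has $\|y_j-v_j\|<\frac12$, for any $j$.

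On this event, every deleted term has zero gradient at the answered queries, and the two experiments coincide. Success on a valid instance then requires all $n$ stages to end within $T$ rounds.

**Conditioning on the memory.** Call a stage *long* if it answers at least $b$ queries. We define indicators $X_1,\dots,X_n$ inductively.

Let $\Xi$ consist of the seed and $(u_l,v_l,\mu_l)_{l<j}$. It is independent of $A$. When stage $j$ starts, let $Z$ consist of the server's state, the round number, $a^\circ$ and $X_1,\dots,X_{j-1}$. The number of possible values of $Z$ is at most

$$2^{BNd}(T+1)(3N^3)^D2^n\le e^{\beta ND-D}.$$

Call $Z$ *rare* if its probability given $\Xi$ is less than $e^{-\beta ND}$. This happens with probability at most $e^{-D}$. Set $X_j=1$ if stage $j$ never starts, or $Z$ is rare, or the stage is long. Otherwise set $X_j=0$.

Condition on $\Xi$ and on a value of $Z$ that is not rare. The density of $A$ relative to the standard Gaussian is then at most $e^{\beta ND}$. The pair $(u_j,\mu_j)$ still has its original law and is independent of $A$. With probability at least $1/(4\ell)$, the scale $\mu_j$ equals the scale $\mu$ supplied by Lemma E.1. Condition on this too.

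**Bounding one stage.** Let $w=-\mu\sqrt D\,u_j$ and $a_S=\sum_{i\in S}a_i$. An answer in stage $j$ can be generated from known quantities, independent randomness, the sum of the signs in item 2 for key $j$, and

$$\big(\mathcal S_t,\ a_{\mathcal S_t}+\nu_tw+\sqrt{Mp}\,G_t\big),\qquad G_t\sim\mathcal N(0,I_D).$$

Given the past, $\nu_t$ is binomial with known mean at most $Mp\bar q\le1$. It is independent of $(\mathcal S_t,G_t)$.

We may therefore draw these pairs in advance, in one list for each value of $\nu_t$, and read the next unused pair from the appropriate list. Prepare $b$ pairs for $\nu=0$, and $b'$ pairs for each $\nu=1,\dots,\ell$. This is the data $\mathcal D$ of Lemma E.1. By Markov's inequality and the binomial tail bound, the lists suffice for $b$ rounds except with probability $\delta/32+b/\ell!$. We stop the simulation if they do not.

The sign sums have total entropy at most $b\ln(M+1)\le D$. Write $w=w'+w''$ as in Lemma E.1. The list $\mathcal Q$ of the first $b$ simulated queries satisfies

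$$I(w';\mathcal Q)\le(1-\delta/2)D\ln(1/r)+2D.$$

Except with probability $e^{-cD}$, we have $\|w''\|\le2r\mu\sqrt D$. If the stage is not long, one of the queries then locates $w'$ within distance $4r\mu\sqrt D$.

For a list independent of $w'$, this has probability at most $b(7r)^D$, by multiplying the volume of a ball by the maximal Gaussian density. By data processing for relative entropy, its actual probability is at most

$$\frac{I(w';\mathcal Q)+\ln2}{-\ln(b(7r)^D)}\le\frac{(1-\delta/2)\ln(1/r)+3}{\ln(1/r)-3}\le1-\frac\delta4.$$

After accounting for the exceptional events, the stage is long with probability at least $\delta/8$.

**Combining the stages.** We have shown that $\mathbb P(X_j=1\mid X_1,\dots,X_{j-1})\ge\delta/(32\ell)$. A Chernoff bound gives $\sum_jX_j\ge\delta n/(64\ell)$ with probability at least $0.99$. The probability that some $Z$ is rare is at most $ne^{-D}\le0.01$.

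The instance is valid and solved with probability at least $0.65$. With positive probability, therefore, all stages end within $T$ rounds and at least $\delta n/(64\ell)$ of them are long. Thus $T\ge\delta nb/(64\ell)$, and (C.1) completes the proof. □

## D. Convergence Analysis for the Upper Bounds

**Outer loop.** Both servers use the model update and stopping rule of Algorithm 1. After each update they discard $\tau_{\max}$ buffers, so all reports they use are taken at the current $x$.

Suppose that every estimate satisfies $\|v-\nabla f(x)\|\le\epsilon/4$. Then the output is $\epsilon$-stationary, and each step decreases $f$ by at least $\epsilon^2/(8L)-\epsilon^2/(32L)$. There are $O(\Lambda)$ steps, of total length $O(\Delta/\epsilon)$.

**Confidence and precision.** We use median selection (see Hsu and Sabato, 2016). Suppose that $J$ independent estimates each lie within $a$ of a target with probability at least $3/4$. Choose the estimate around which the smallest ball contains a majority. It lies within $3a$ of the target with probability at least $1-e^{-J/8}$. Logarithmic $J$ allows a union bound over all estimates below.

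Along the iterates, $\|\nabla f(x)\|\le\sqrt{2L\Delta}+L\|x\|$. By Markov's inequality, all observations are polynomially bounded in units of $\epsilon$, with probability at least $0.99$. We store working vectors to inverse-polynomial accuracy, using $\widetilde O(1)$ bits per coordinate. These rounding errors are absorbed by the constants below.

**A norm on tables.** For $h\in\mathbb R^N$, let $h[S]=\frac1M\sum_{i\in S}h^i$. Define the inner product $\langle h,h'\rangle_*=\mathbb E_S\,h[S]h'[S]$. Then

$$\|h\|_*^2=\bar h^2+\frac{N-M}{M(N-1)}\cdot\frac1N\sum_i(h^i-\bar h)^2.\tag{D.1}$$

Define $e_S$ by $h[S]=\langle h,e_S\rangle_*$. In this inner product, $\mathbb E[e_S\otimes e_S]=I$. Taking traces and using symmetry gives $\|e_S\|_*^2=N$. We apply these definitions to vector tables coordinatewise.

*Proof of Theorem 5.1.* Starting from $r_0=\mathbf 1$, set

$$\lambda_t=\langle r_{t-1},e_{\mathcal S_t}\rangle_*/N,\qquad r_t=r_{t-1}-\lambda_te_{\mathcal S_t}.$$

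Then $\|r_t\|_*^2=\|r_{t-1}\|_*^2-N\lambda_t^2$. Hence $\sum_t\lambda_t^2\le1/N$ and $\mathbb E\|r_R\|_*^2=(1-1/N)^R$.

Let $h$ be the table of true gradients at $x$. The estimate $\sum_{t\le R}\lambda_tY_t/M$ equals $\nabla f(x)-\langle h,r_R\rangle_*$ plus centered noise of variance at most $\sigma^2/(MN)$. Since $\|h\|_*^2\le\|\nabla f(x)\|^2+\sigma_g^2$, the residual term is negligible for $R=\widetilde O(N)$.

Average $O(1+\kappa^2/(MN))$ independent runs and apply median selection. This gives the required $v$ in $\widetilde O(N+\kappa^2/M)$ rounds. The server stores $\widetilde O(1)$ vectors and the index sets of one run, from which it recomputes the weights. □

*Proof of Theorem 4.1.*

**Choosing the hash.** By comparison of volumes, at most $(C\kappa)^d$ integer vectors have norm at most $288\kappa\sqrt d$. Take a prime $P$ between $(C\kappa)^d$ and twice this number. Each nonzero such vector is nonzero modulo $P$, so a random linear form annihilates it with probability $1/P$. Some form $\mathsf H$ annihilates none of them. It has the required injectivity, and the cache occupies $Nd(\log_2\kappa+O(1))$ bits.

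**Building the cache.** Split the coordinates into blocks. For one block, store $R=\lceil CN\ln N\rceil$ observations at $\tilde x$ and solve least squares. The matrix Chernoff inequality (Tropp, 2012), for independent positive semidefinite matrices with mean $I$ and norm $N$, gives

$$\mathbb P\Big(\sum_{t\le R}e_{\mathcal S_t}\otimes e_{\mathcal S_t}\not\succeq\tfrac R2I\Big)\le Ne^{-R/(8N)}.$$

Let $\sigma_{\rm bl}^2$ be the noise variance in this block, averaged over clients. These numbers sum to at most $\sigma^2$. The expected squared $*$-error, restricted to the well-conditioned event, is at most $(4N/R^2)\cdot R\sigma_{\rm bl}^2/M$.

Apply median selection in each block. The resulting table has total $*$-error at most $\sigma/\sqrt M$ with high probability. By (D.1), its mean $c$ is within $\sigma/\sqrt M$ of $\nabla f(\tilde x)$.

After a block is finished, round it to the grid, add its contribution to the hashes, record both means, and erase it. With polylogarithmically many blocks, the scratch space is at most $Nd+\widetilde O(N^2)$ bits. A rebuild takes $\widetilde O(N)$ rounds, and there are $O(1+L_h\Delta/(\sigma\epsilon))$ rebuilds.

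**Bounding the decoding error.** Assume inductively that $\|c-\nabla f(x)\|\le\sigma/\sqrt M$. The vector $v_t$ in (3.1) is unbiased. Its variance due to the choice of buffer has three sources:

- The drift of $\nabla F_i-\nabla f$ since the last rebuild, at most $\sigma$ per client.
- The least-squares error, at most $\sigma/\sqrt M$ in $*$-norm.
- The rounding to the grid, at most $\sigma/2$ per client.

Adding the prediction error and the gradient noise, we obtain

$$\mathbb E\|v_t-c\|^2\le\big(1+1+3(1+1+\tfrac14)\big)\frac{\sigma^2}M\le\frac{9\sigma^2}M.$$

If $\|v_t-c\|\le\rho$, then (3.2) returns $\tilde v_t=v_t$. In all cases $\|\tilde v_t-c\|\le\rho$. Thus $\|\tilde v_t-c\|\le\|v_t-c\|$, so $\tilde v_t$ has variance at most $9\sigma^2/M$. Its bias satisfies

$$\|\mathbb E\tilde v_t-\nabla f(x)\|\le2\,\mathbb E\big[\|v_t-c\|\mathbf 1_{\{\|v_t-c\|>\rho\}}\big]\le\frac{18\sigma^2}{M\rho}=\frac\epsilon8.$$

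Median of means over $\widetilde O(\kappa^2/M)$ rounds therefore has error at most $\epsilon/4$. After the model update, the new prediction has error at most $\epsilon\le\sigma/\sqrt M$. This closes the induction. Summing the costs of steps and rebuilds proves the theorem. □

## E. Supporting Lemmas

We use the parameters of Appendix C, and $C$ now denotes a universal constant. Throughout, $A$ has density at most $e^{\beta ND}$ relative to the standard Gaussian, and $w\sim\mathcal N(0,\mu^2I_D)$ is independent of $A$, with $\mu\le1$.

An *$(m,\nu)$-sample* is a pair

$$(S,\ a_S+\nu w+\sqrt{mp}\,G),$$

with a fresh uniform $m$-subset $S$ and a fresh standard Gaussian $G$. We always have $|\nu|\le\ell$.

**Lemma E.1.** *There is $\mu\in\mathcal M$ for which the following holds. Write $w=w'+w''$, with independent $w'\sim\mathcal N(0,(1-r^2)\mu^2I_D)$ and $w''\sim\mathcal N(0,r^2\mu^2I_D)$. Let $\mathcal D$ consist of $b$ samples of type $(M,0)$ and $b'$ samples of type $(M,\nu)$ for each $\nu=1,\dots,\ell$. Then*

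$$I(w';\mathcal D)\le(1-\delta/2)D\ln(1/r)+D.$$

The proof has two parts. At some scale, one short sum does not reveal $w$ accurately (Lemma E.2). Once a few short sums are known, a long sum adds very little (Lemma E.3).

We write $h$ for differential entropy. The variational formula for relative entropy gives $\mathbb E\|A\|^2\le(4\beta+2)ND$. Consider the value $Y$ of a sample, with its index set fixed. For any conditioning variable $\mathcal F$ that does not involve its noise,

$$|h(Y\mid\mathcal F)|\le C\ell D.\tag{E.1}$$

The upper bound follows from the second moment, and the lower bound from $p\ge N^{-2}$.

Let $P_0=\lfloor N/\ell\rfloor$. We use auxiliary data $\mathcal P$ consisting of three lists of samples, of types $(1,0)$, $(k_1,0)$ and $(M,0)$. Their lengths are independent and uniform on $\{0,\dots,P_0-1\}$. Let $\mathcal D_0$ denote the $(M,0)$-samples in $\mathcal D$.

**Lemma E.2.** *For some $\mu\in\mathcal M$, a $(k_0,1)$-sample $W_0$ satisfies*

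$$I(w';W_0\mid\mathcal P,\mathcal D_0)\le(1-\delta/2)D\ln(1/r).$$

*Proof.* Put $\mathcal F=(\mathcal P,\mathcal D_0)$, which does not involve $w$ or $\mu$. By (E.1), $I(A;\mathcal F)\le C(3P_0+b)\ell D\le CND$. The expected relative entropy of $A$ given $\mathcal F$, with respect to the standard Gaussian, is therefore at most $(\beta+C)ND$.

Let $V$ be a uniform $k_0$-subset, and let $N'=N-k_0$. For $i\notin V$, put $\tilde a_i=a_i+\sqrt s\,G_i$. Define the scores and their mean square by

$$\varrho_i=-s^{-1/2}\,\mathbb E\big[G_i\mid\mathcal F,V,(a_l)_{l\in V},(\tilde a_l)_{l\notin V}\big],\qquad \mathsf J(s)=\frac1{N'}\mathbb E\sum_{i\notin V}\|\varrho_i\|^2.$$

By de Bruijn's identity, $N'\mathsf J(s)/2$ is the derivative in $s$ of the entropy of $(\tilde a_i)_{i\notin V}$, given $\mathcal F$, $V$ and $(a_l)_{l\in V}$.

For a random vector $X$ in $\mathbb R^m$,

$$h(X)=\tfrac m2\ln2\pi+\tfrac12\mathbb E\|X\|^2-\mathrm{KL}(X\,\|\,\mathcal N(0,I)).$$

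Apply this conditionally at $s=0$ and $s=1$, and use the chain rule for relative entropy. Since $k_0\le\sqrt N$ and $\beta\le C\ell$, we get

$$\int_0^1\mathsf J(s)\,ds\le\frac{2(\beta+C)ND}{N'}+D\le(2B\ln2+C)D.\tag{E.2}$$

Let $m_0=\lceil4/\delta\rceil$, and consider the intervals $[\mu^2/k_0,\ r^2\mu^2/m_0]$ for $\mu\in\mathcal M$. For large $C_2$, consecutive intervals overlap, and their union contains $[4/(C_2q^2),\ r^2/m_0]$. The integral of $(1-\delta)D/s$ over this last interval is

$$\Big(2B\ln2+(1-\delta)\ln\frac{C_2r^2}{4m_0}\Big)D,$$

which exceeds (E.2) for large $C_2$. Hence there are $\mu\in\mathcal M$ and $s$ in its interval such that $s\mathsf J(s)\le(1-\delta)D$. Fix them.

Let $\mathsf F(t)$ be the expected trace of the Fisher information of $a_S+\sqrt t\,G$ given $(S,\mathcal F)$, where $S$ is a uniform $k_0$-subset. This function is nonincreasing. For $t\in[r^2\mu^2,\mu^2]$, put $m=\lfloor t/s\rfloor\in[m_0,k_0]$.

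Generate $S$ as the union of a uniform $m$-subset $U$ of $[N]\setminus V$ and a uniform $(k_0-m)$-subset of $V$. By the tower property, the score of $a_S+\sqrt s\sum_{i\in U}G_i$ is a conditional expectation of $\frac1m\sum_{i\in U}\varrho_i$. Jensen's inequality and averaging over $U$ give

$$\mathsf F(t)\le\mathsf F(ms)\le\frac{\mathsf J(s)}m+\mathbb E\Big\|\frac1{N'}\sum_{i\notin V}\varrho_i\Big\|^2\le\frac{\mathsf J(s)}m+\frac D{sN'}.$$

Therefore $t\mathsf F(t)\le(1+\delta/4)(1-\delta)D+k_0D/N'\le(1-\delta/2)D$.

Removing the noise from $W_0$ can only increase its information. A second use of de Bruijn's identity now gives

$$I(w';W_0\mid\mathcal F)\le\frac12\int_{r^2\mu^2}^{\mu^2}\mathsf F(t)\,dt\le(1-\delta/2)D\ln(1/r).\qquad\square$$

**Lemma E.3.** *Let $\mathcal W$ and $\mathcal O$ be separate lists of samples, of lengths $J\ge1$ and at most $N$. Let $(S,Y)$ be a further $(m,\nu)$-sample, with $m\in\{k_1,M\}$. Consider a selection rule that sees only $S$ and the index sets of $\mathcal W$, and is invariant under relabeling the clients. Suppose that, with probability at least $1-\eta$, it selects members of $\mathcal W$ such that:*

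- *their index sets are pairwise disjoint and disjoint from $S$;*
- *their sizes sum to a fixed number $l\le N-m$;*
- *their coefficients of $w$ sum to $-\nu$.*

*Then*

$$I(w;Y\mid S,\mathcal W,\mathcal O,\mathcal P)\le CD\Big(\frac{\ell^2l}m+\frac{\ell^2J}N+\ell\eta\Big).$$

*Proof.* For a fresh $(m',0)$-sample $(S',Y')$, write $\phi_{m'}(\mathcal F)=h(Y'\mid S',\mathcal F)$. Let $\mathcal F=(\mathcal O,\mathcal P)$.

When the rule succeeds, adding the selected values to $Y$ cancels $w$. By invariance, the union of the index sets is uniform, conditionally on success. The result is thus an $(m+l,0)$-sample that is fresh relative to $\mathcal F$. Dropping the other conditioning, and using (E.1) on failure, gives

$$h(Y\mid S,\mathcal W,\mathcal F)\le\phi_{m+l}(\mathcal F)+C\eta\ell D.$$

Also $h(Y\mid S,\mathcal W,\mathcal F,w)=\phi_m(\mathcal F,\mathcal W,w)$. The information is therefore at most

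$$\underbrace{\phi_{m+l}(\mathcal F)-\phi_m(\mathcal F)}_{I_1}+\underbrace{\phi_m(\mathcal F)-\phi_m(\mathcal F,\mathcal W,w)}_{I_2}+C\eta\ell D.$$

**Bounding $I_1$.** Take a fresh $(m'+1,0)$-sample $(S',Y')$ and a fresh $(1,0)$-sample $(\{i\},R)$. Average over the length of the $(1,0)$-list in $\mathcal P$. The chain rule and (E.1) give

$$I(R;Y'\mid i,S',\mathcal F)\le C\ell D/P_0.$$

The event $i\in S'$ has probability $(m'+1)/N$. On it, $Y'-R$ equals $a_{S'\setminus\{i\}}$ plus Gaussian noise of variance $(m'+2)p$ per coordinate.

A vector containing independent Gaussian noise of variance $t$ has Fisher trace at most $D/t$. Raising the variance from $m'p$ to $(m'+2)p$ thus adds at most $D/m'$ to the entropy. Conditionally on $i\in S'$, the information is therefore at least $\phi_{m'+1}(\mathcal F)-\phi_{m'}(\mathcal F)-D/m'$. On the complement it is nonnegative. Hence

$$\phi_{m'+1}(\mathcal F)-\phi_{m'}(\mathcal F)\le\frac{CN\ell D}{P_0m'}+\frac D{m'}\le\frac{C\ell^2D}{m'}.$$

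Summing over $m\le m'<m+l$ gives $I_1\le C\ell^2Dl/m$.

**Bounding $I_2$.** This term is the information that a fresh $(m,0)$-sample gives about $(w,\mathcal W)$, conditionally on $\mathcal F$. Let $\mathcal P'$ be $\mathcal P$ without its $(m,0)$-list. Given $A$, that list is independent of everything else. Averaging over its length, the chain rule gives

$$\begin{aligned}P_0I_2&\le I(w,\mathcal W;A\mid\mathcal O,\mathcal P')\\&\le I(w;\mathcal O\mid A)+I(\mathcal W;A\mid w,\mathcal O,\mathcal P')\\&\le\tfrac D2\ln(1+N\ell^2/p)+CJ\ell D.\end{aligned}$$

The last line uses the Gaussian channel formula and (E.1). Thus $I_2\le C\ell^2DJ/N$. □

*Proof of Lemma E.1.* Take $\mu$ and $W_0$ from Lemma E.2. Let $W_1,\dots,W_{16\ell}$ be $(k_1,-1)$-samples. We reveal, in order, $(\mathcal P,\mathcal D_0)$, then $W_0$, then $W_1,\dots,W_{16\ell}$, and finally the rest of $\mathcal D$.

The first group is independent of $w'$, and Lemma E.2 bounds the contribution of $W_0$. Each later sample depends on $w'$ only through $w$, so it suffices to bound its conditional information about $w$.

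For $W_i$ with $i\ge1$, apply Lemma E.3 with $\mathcal W=(W_0)$ and $\mathcal O=(\mathcal D_0,W_1,\dots,W_{i-1})$. Here $l=k_0$ and $\eta\le k_0k_1/N\le k_0/k_1$. These samples contribute at most $C\ell^3Dk_0/k_1\le D/2$ in total, for large $C_3$.

For an $(M,\nu)$-sample with $\nu\ge1$, take $\mathcal W=(W_0,\dots,W_{16\ell})$, and let $\mathcal O$ be the part of $\mathcal D$ already revealed. Scan $W_1,\dots,W_{16\ell}$. Keep a sample if its index set avoids $S$ and all sets kept so far, and stop after keeping $\nu$ samples.

The forbidden set has size at most $M+\ell k_1\le2M$. Each trial thus succeeds with conditional probability at least $1-2Mk_1/N\ge\frac12$. Hoeffding's inequality gives $\eta\le1/N$, and $l=\nu k_1\le\ell k_1$. By Lemma E.3, the $\ell b'$ samples contribute at most $C\ell^4Db'k_1/M\le D/2$ in total, for large $C_4$.

Adding the contributions proves the lemma. □
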